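# The Factor 1/2 Cannot Be Improved for EF1 Auctions with Submodular Public Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study auctions in which bidder $i$ values a set $S$ of indivisible goods at $v_i w(S)$, where $v_i$ is private and $w$ is public. The goal is to maximize welfare among allocations that are envy-free up to one good (EF1). Barman, Ghalme, Jain, Kulkarni and Narang gave a truthful $1/2$-approximation for additive $w$ and asked about better ratios and about submodular $w$.

We show that for monotone submodular $w$ no constant above $1/2$ is possible. With $n\ge 5$ bidders, the ratio $1/2+1/\sqrt n$ requires exponentially many queries. This holds even for non-truthful algorithms with demand, maximin and welfare-maximization oracles. For explicit coverage functions, with $n$ part of the input, no deterministic polynomial-time algorithm achieves a constant above $1/2$ unless the Exponential Time Hypothesis fails.

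We match the constant $1/2$ truthfully in two settings: for every fixed $n$, with high probability, using polynomially many value queries; and for all $n$, deterministically, using one additional maximin query. For unrestricted $n$ and value queries alone, we give a randomized truthful mechanism with ratio $\frac{e-1}{2e-1}-\varepsilon\approx0.387$, which leaves a gap in that setting.

## 1 Introduction

In many auctions the quality of a bundle is public, and only the bidder's value per unit of quality is private. Barman et al. [BGJ+19] introduced fairness constraints into this single-parameter environment. Their problem FA-EF1 asks for an allocation of maximum welfare among those that are EF1 with respect to the public function $w$. For additive $w$ they proved that any two EF1 partitions $1/2$-majorize each other. Hence any EF1 partition, handed out in the order of the bids, gives a truthful $1/2$-approximation.

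Additivity fails in one of the main applications of the model. When the goods are broadcast slots, $w(S)$ counts the distinct viewers reached by $S$, and so $w$ is a coverage function [GKW10]. Barman et al. list submodular public values, along with better approximation factors, as directions for future work.

Their majorization lemma does not extend to this class. Arrange $n^2$ goods in a square and let $w(S)$ be the number of rows that $S$ meets (compare [FF26, Example 1.6]). The partition into rows and the partition into columns are both envy-free, yet their welfare differs by a factor of $n$. So it is not evident that any constant is achievable. We show that the constant $1/2$ survives, in the settings stated above, and that it cannot be improved.

### 1.1 Additional Related Work

Welfare maximization under EF1 has been studied for non-identical additive valuations [AHMS23, BLL+22], where polynomial inapproximability is known. Those reductions give different agents different preferences over the goods, so they do not apply to a common function $w$. Goel, Karande and Wang [GKW10] study the present auction model without fairness constraints.

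For submodular $w$, the best earlier lower bound we know is inherited from unconstrained welfare maximization. Beating $1-1/e$ requires exponentially many value queries, even for identical valuations [MSV08], and the optimum in those instances is envy-free. We lower this barrier to $1/2$ and extend it to much stronger oracles.

On the algorithmic side, Boehmer [Boe26] approximates the maximin share of a common submodular function within $2/5$. Combined with our Lemmas 1 and 2, this gives the ratio $2/7$ for FA-EF1. Feige and Fine [FF26] obtain EF1 together with $0.142$ of the maximin share for non-identical submodular agents. They run envy-cycle elimination [LMMS04] in random order, and our last mechanism is a relative of that procedure.

### 1.2 Our Contributions and Techniques

**(i) Lower bounds.** Under EF1, a bundle far heavier than the lightest one must consist of a large good and a remainder that is light by itself. We make this remainder hard to find. Planting a set of unusually low submodular value is an idea of Svitkina and Fleischer [SF11] and Goemans et al. [GHIM09]; Iyer and Bilmes [IB13] apply it to submodular cost constraints. Here EF1 itself supplies the cost constraint. Since planting only *lowers* values, oracles that maximize do not reveal the planted set. For coverage functions, the edges of a clique play the role of this set.

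**(ii) Matching mechanisms.** For fixed $n$ we guess the large goods of an optimal partition and approximate the remainders with the multi-objective algorithm of Chekuri, Vondrák and Zenklusen [CVZ09]. The resulting allocation need not be EF1. Our relocation lemma (Lemma 3) restores EF1 exactly and keeps the factor $1/2$.

**(iii) Unrestricted $n$.** For large $n$ we compute an EF1 partition whose average weight is at least $1-1/e-\varepsilon$ times the maximin share. A majorization inequality turns this into the ratio $0.387$.

## 2 Preliminaries

An instance consists of goods $[m]$, bidders $[n]$, private parameters $v_i\ge0$, and a public monotone function $w:2^{[m]}\to\mathbb R_+$ with $w(\emptyset)=0$. We call $w(S)$ the *weight* of $S$ and write $w(A\mid B)=w(A\cup B)-w(B)$. The function is *submodular* if $w(g\mid B)$ is non-increasing in $B$. Submodular functions are subadditive.

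### 2.1 Fairness Notions

An *allocation* is a tuple $(A_1,\dots,A_n)$ of disjoint bundles. It is a *partition* if every good is allocated. Its *floor* is $\min_i w(A_i)$ and its *welfare* is $\sum_i v_iw(A_i)$.

An allocation is EF$c$ if, from every bundle, one can delete at most $c$ goods and leave a weight no greater than the floor. For $c=1$, we call the deleted set a *witness*. FA-EF1 asks for an EF1 partition of maximum welfare, and $\mathrm{OPT}$ denotes this maximum. The *maximin share* $\mu$ is the largest floor of any partition.

For partitions $\mathcal P$ and $\mathcal Q$, let $p_1\ge\dots\ge p_n$ and $q_1\ge\dots\ge q_n$ be their sorted weights. Let $\gamma_i$ be the $i$th largest weight of a single good, with $\gamma_i=0$ for $i>m$.

### 2.2 Mechanism Design Terminology

Utilities are quasilinear. A mechanism is *DSIC* if bidding $v_i$ is a dominant strategy and gives non-negative utility. A randomized mechanism is *universally DSIC* if it is DSIC for every outcome of its coins. It is *bid-oblivious* if it chooses the partition without reading the bids.

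A *value query* returns $w(S)$. Our lower bound allows far more.

**Definition 1.** An *optimization query* is an ordered list, of any finite length, of candidates. A candidate is a tuple of sets $(S_1,\dots,S_n)$ with its own non-decreasing scoring function $\Phi:\mathbb R_+^n\to\mathbb R$. The answer is the first candidate that maximizes $\Phi(w(S_1),\dots,w(S_n))$, together with these $n$ weights.

Value queries and demand queries are special cases. So are exact maximization of welfare and of Nash welfare over all partitions. So is the *maximin query*, which returns a partition with floor $\mu$.

## 3 Main Results

Our main result is unconditional and makes no assumption about incentives.

**Theorem 1.** *Fix $n\ge5$ and $c\ge1$. There is $\kappa>0$ such that the following holds for infinitely many $m$. For every randomized algorithm that makes at most $e^{\kappa m}$ optimization queries, there is a submodular instance with $n$ bidders and $m$ goods on which the algorithm returns an EF$c$ allocation of welfare at least $(1/2+1/\sqrt n)\,\mathrm{OPT}$ with probability at most $e^{-\kappa m}$.*

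The same constant appears when $w$ is given explicitly.

**Theorem 2.** *Assume the Exponential Time Hypothesis (ETH). For no constant $\rho>1/2$ does FA-EF1 admit a deterministic polynomial-time $\rho$-approximation when $w$ is an explicit coverage function and $n$ is part of the input.*

The next two theorems show that the constant $1/2$ in Theorem 1 cannot be lowered.

**Theorem 3.** *For subadditive $w$ and every $n$, a deterministic, bid-oblivious DSIC mechanism achieves the ratio $1/2$ for FA-EF1 in polynomial time, using value queries and one maximin query.*

**Theorem 4.** *For submodular $w$ and every fixed $n$, there is a universally DSIC mechanism that always returns an EF1 partition and achieves the ratio $1/2$ with probability at least $1-\delta$. It uses only value queries and runs in time polynomial in $m$ and $\log(1/\delta)$.*

Thus, for each fixed $n\ge5$, the best ratio obtainable with polynomially many value queries lies between $1/2$ and $1/2+1/\sqrt n$. For unrestricted $n$ we prove a weaker guarantee.

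**Theorem 5.** *For submodular $w$ and every fixed $\varepsilon>0$, there is a universally DSIC mechanism that always returns an EF1 partition and achieves the ratio $\frac{e-1}{2e-1}-\varepsilon$ with probability at least $1-\varepsilon$. It uses only value queries and runs in time polynomial in $n$ and $m$.*

## 4 Mechanism Design to Algorithm Design

Each of our mechanisms first computes a list of EF1 partitions without reading the bids. It then selects the listed partition, and the assignment of its bundles, that maximizes reported welfare. For a given partition, the best assignment gives heavier bundles to higher bidders. This rule is maximal-in-range, so VCG payments over the range make it DSIC [NR07, GKW10]. With a list of length one, it is the sorted allocation of [BGJ+19].

If $v_1\ge\dots\ge v_n\ge v_{n+1}=0$, then
$$\sum_i v_ip_i=\sum_k(v_k-v_{k+1})\sum_{i\le k}p_i .$$
So the ratio $\beta$ is achieved whenever some listed $\mathcal P$ and an optimal $\mathcal Q$ satisfy $\sum_{i\le k}p_i\ge\beta\sum_{i\le k}q_i$ for all $k\in[n]$. In this case we say that $\mathcal P$ *$\beta$-majorizes* $\mathcal Q$.

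We use the following completion step throughout.

**Lemma 1.** *Let $S_1,\dots,S_n$ be disjoint sets of weight at least $t\ge0$. Call $j$ protected if deleting at most one good from $S_j$ leaves weight at most $t$. In polynomial time one can find an EF1 partition with $w(P_j)\ge t$ for all $j$ and $w(P_j)\ge w(S_j)$ for all protected $j$.*

*Proof.* Shrink each unprotected set to an inclusion-minimal subset of weight at least $t$. The resulting allocation is EF1. Give the remaining goods, one at a time, to a currently lightest bundle, as in [LMMS04]. The floor never decreases, and the new good is a witness for its recipient. ∎

The next lemma is the part of the majorization argument of [BGJ+19] that survives without additivity.

**Lemma 2.** *Let $w$ be subadditive. Every EF1 partition $\mathcal P$ satisfies $\gamma_i\le p_i\le\mu+\gamma_i$ for all $i$. If also $\sum_ip_i\ge\alpha n\mu$ for some $\alpha>0$, then $\mathcal P$ $\frac{\alpha}{1+\alpha}$-majorizes every EF1 partition.*

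*Proof.* No bundle contains two goods that are each heavier than the floor $p_n$. So either $\gamma_i\le p_n$, or the $i$ heaviest goods lie in distinct bundles. In both cases $\gamma_i\le p_i$.

The $i$ heaviest bundles have disjoint witnesses, so one of these witnesses has weight at most $\gamma_i$. Its bundle has weight at most $p_n+\gamma_i\le\mu+\gamma_i$, which gives the upper bound.

Finally, $\sum_{i\le k}p_i\ge\alpha k\mu$ for all $k$. Hence every EF1 partition $\mathcal Q$ satisfies
$$\sum_{i\le k}q_i\le k\mu+\sum_{i\le k}\gamma_i\le\Big(\frac1\alpha+1\Big)\sum_{i\le k}p_i. \qquad ∎$$

## 5 Proof of Theorem 1

Both lower bounds use one family of instances. Take a finite set $Y$, a number $r>0$, and a monotone submodular function $\varphi:2^Y\to[0,1]$ with $\varphi(\emptyset)=0$. The goods are $Y\cup Z$, where $Z=\{z_1,\dots,z_n\}$ consists of $n$ new goods. Set $v=(1,0,\dots,0)$ and
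$$w(S)=\frac{|S\cap Y|}{r}+\min\{1,\ |S\cap Z|+\varphi(S\cap Y)\}.\tag{1}$$
Truncation preserves monotone submodularity, so $w$ is monotone and submodular. The welfare of an allocation is $w(A_1)$.

**Claim 1.** *Let $R\subseteq Y$. If there are $n-1$ disjoint sets that avoid $R\cup\{z_1\}$ and each have weight at least $w(R)$, then $\mathrm{OPT}\ge1+|R|/r$.*

*Proof.* Apply Lemma 1 with $t=w(R)$ to these sets and the protected set $R\cup\{z_1\}$. ∎

**Claim 2.** *Let $(A_1,\dots,A_n)$ be EF$c$ and let $T=A_1\cap Y$. Then $w(A_1)\le1+|T|/r$. Moreover, some $T'\subseteq T$ with $|T\setminus T'|\le c$ satisfies*
$$\frac{|T|}{r}\le\frac{|Y|}{nr}+\frac cr+1-\varphi(T').$$

*Proof.* The first bound is immediate from (1). Some bundle contains at most $|Y|/n$ goods of $Y$, so the floor is at most $1+|Y|/(nr)$. Delete at most $c$ goods from $A_1$ to bring its weight down to at most the floor, and let $T'$ be what remains of $T$. The remaining weight is at least $(|T|-c)/r+\varphi(T')$. Comparing the two bounds proves the claim. ∎

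We now choose $\varphi$. Let $s=\lceil\sqrt n\,\rceil$, let $r$ be a large multiple of $n^2$, and set
$$|Y|=(s+1)r,\qquad a=\frac rn,\qquad b=\frac{as}{n}.$$
For a set $R\subseteq Y$ of size $r$, define
$$\varphi_R(T)=\min\Big\{1,\frac{|T\setminus R|+\min\{|T\cap R|,b\}}{a}\Big\},\qquad \varphi_0(T)=\min\Big\{1,\frac{|T|}{a}\Big\}.$$
These are scaled truncations of matroid rank functions, so they are monotone and submodular. Let $w_R$ and $w_0$ be the corresponding functions (1). Note that $w_R\le w_0$ on every set.

**Claim 3.** *Under $w_R$ we have $\mathrm{OPT}\ge2$.*

*Proof.* We have $w_R(R)\le1+b/a=1+s/n$. The set $Y\setminus R$ has $sr$ goods. Give each bidder $j\ge2$ the good $z_j$ and $sr/n$ of these goods. Each such bundle has weight $1+s/n$, so Claim 1 applies. ∎

**Claim 4.** *Fix $T\subseteq Y$ and choose $R$ uniformly at random. Then $\Pr[\varphi_R(T)\ne\varphi_0(T)]\le e^{-r/(2n^3)}$.*

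*Proof.* If the two values differ, then $|T\cap R|>b$ and $|T\setminus R|<a-b$. Fix a set $U$ of size $a$ with $U\supseteq T$ if $|T|\le a$, and $U\subseteq T$ otherwise. In both cases a difference implies $|U\cap R|>b$.

The variable $|U\cap R|$ is hypergeometric with mean $a/(s+1)$. Since $s^2\ge n$,
$$\frac ba-\frac1{s+1}=\frac{s^2+s-n}{n(s+1)}\ge\frac1{2n}.$$
Hoeffding's inequality for sampling without replacement [Hoe63] bounds the probability by $e^{-a/(2n^2)}=e^{-r/(2n^3)}$. ∎

**Claim 5.** *Suppose $w_R$ and $w_0$ agree on the $n$ sets in the answer to an optimization query under $w_0$. Then the query has the same answer under $w_R$.*

*Proof.* Passing from $w_0$ to $w_R$ leaves the score of this candidate unchanged and increases no other score. So the candidate remains the first maximizer. ∎

**Proof of Theorem 1.** Fix the coins of an algorithm that makes at most $K$ queries, and run it on $w_0$. Let $T$ be the set of goods from $Y$ that it gives to bidder 1. This set, and the at most $nK$ sets in the answers, do not depend on $R$.

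Choose $R$ uniformly. By Claim 4, except with probability $(nK+1)e^{-r/(2n^3)}$, the functions $w_R$ and $w_0$ agree on all the answer sets and $\varphi_R(T)=\varphi_0(T)$. Suppose this happens. By Claim 5 and induction on the queries, the algorithm has the same output on $w_R$.

Assume this output is EF$c$ under $w_R$. If $|T|<a$, its welfare is at most $1+1/n$. Otherwise $\varphi_R(T)=1$. Deleting one good lowers $\varphi_R$ by at most $1/a$, so the set $T'$ of Claim 2 has $\varphi_R(T')\ge1-c/a$. In both cases the welfare is at most
$$1+\frac{s+1}{n}+\frac{c(n+1)}{r}.$$
We have $s+1<\sqrt n+2\le2\sqrt n$. So for large $r$ the welfare is strictly below $1+2/\sqrt n$, which is at most $(1/2+1/\sqrt n)\,\mathrm{OPT}$ by Claim 3.

Averaging over the coins gives one set $R$ on which the success probability is at most $(nK+1)e^{-r/(2n^3)}$. Since $m=(s+1)r+n$, the theorem follows for sufficiently small $\kappa$. ∎

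The final inequality is strict, so the zero parameters can be replaced by small positive numbers.

## 6 Proof of Theorem 2

We use the following consequence of Manurangsi's theorem [Man17]. Under ETH, for every constant $\eta>0$, no polynomial-time algorithm, given a graph $(V,E)$ and an integer $k$, distinguishes these two cases:

- **Yes:** the graph contains a $k$-clique.
- **No:** every set of $k$ vertices spans at most $\eta\binom k2$ edges.

Given $\rho>1/2$, choose $\varepsilon\in(0,1)$ with $\rho(2-2\varepsilon)>1+2\varepsilon$. Put $\eta=\varepsilon^5/8$ and $r=\binom k2$. We may assume $|E|\ge r\ge2/\varepsilon$, since the other instances are decidable in polynomial time.

Choose a polynomially bounded prime $\pi\ge\max\{|V|,k/\varepsilon\}$ and identify $V$ with a subset of $\mathbb F_\pi$. A vertex $u$ *covers* the point $(x,y)\in\mathbb F_\pi^2$ if the residue of $xu+y$ is less than $\lfloor\varepsilon\pi/k\rfloor$. Every vertex covers the same fraction $\theta\in[\varepsilon/(2k),\varepsilon/k]$ of the points. For a uniformly random point, the covering events of distinct vertices are pairwise independent. By the union bound and Chebyshev's inequality, $h\ge1$ vertices together cover a fraction between $1-1/(h\theta)$ and $h\theta$.

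Use the instance (1) with $Y=E$ and $n=|E|$. Let $\varphi(T)$ be the fraction of points covered by the endpoints of the edges in $T$. Then $w$ is an explicit coverage function. Each point has weight $1/\pi^2$, each good in $Z$ covers all points, and each edge also covers a private element of weight $1/r$.

**Yes case.** Let $R$ consist of $\lfloor(1-\varepsilon)r\rfloor$ edges of the clique. Then $\varphi(R)\le k\theta\le\varepsilon$, so $w(R)\le1$. Claim 1, applied to the singletons $\{z_2\},\dots,\{z_n\}$, gives $\mathrm{OPT}\ge2-\varepsilon-1/r\ge2-2\varepsilon$.

**No case.** Let $T'$ be any set of at least $\varepsilon r$ edges, and let $h$ be the number of its endpoints. Since $\eta<\varepsilon$, we have $h>k$. A random set of $k$ endpoints spans $|T'|\frac{k(k-1)}{h(h-1)}$ edges of $T'$ in expectation, and this is at most $\eta r$. Therefore
$$h^2\ge\frac\varepsilon\eta\,k(k-1)\ge\frac{4k^2}{\varepsilon^4}.$$
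It follows that $h\theta\ge1/\varepsilon$ and $\varphi(T')\ge1-\varepsilon$.

Now apply Claim 2 with $c=1$ to any EF1 allocation. If the resulting set $T'$ has fewer than $\varepsilon r$ edges, then $|T|/r\le\varepsilon+1/r$. Otherwise $|T|/r\le2/r+\varepsilon$. Hence $\mathrm{OPT}\le1+2\varepsilon$.

A $\rho$-approximation would therefore distinguish the two cases. ∎

## 7 Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Obtain a partition with floor $\mu$ from the maximin query, and apply Lemma 1 with $t=\mu$. The resulting EF1 partition has total weight at least $n\mu$. By Lemma 2 with $\alpha=1$, it $1/2$-majorizes every EF1 partition. ∎

Theorem 1 allows maximin queries, so this ratio is the best constant in that model. Without the query we need another route, and the following lemma is its main step. It uses only the monotonicity of $w$.

**Lemma 3 (Relocation).** *Let $C_1,\dots,C_n$ be disjoint sets, and let $G_i\subseteq C_i$ with $|G_i|\le1$. Put $\tau_i=\min_jw(C_j\cup G_i)$, and index the sets so that $\tau_1\ge\dots\ge\tau_n$. In polynomial time one can find an EF1 partition with $p_i\ge\tau_i$ for all $i$.*

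*Proof.* For $0\le k\le n$, let $U_j^k=C_j\setminus G_j$ if $j\le k$, and $U_j^k=C_j$ if $j>k$. Let $t_k$ be the $(k+1)$st smallest weight among $U_1^k,\dots,U_n^k$. Set $t_n=\infty$ and $\tau_{n+1}=0$.

Choose the least $k$ with $t_k\ge\tau_{k+1}$. If $k=0$, every $C_j$ has weight at least $\tau_1$, and Lemma 1 with $t=\tau_1$ finishes the proof.

Suppose $k\ge1$. Let $J$ index $k$ lightest sets among the $U_j^k$, and let $\ell$ be the largest weight among these $k$ sets. Since $U_j^k\subseteq U_j^{k-1}$ for all $j$, the minimality of $k$ gives $\ell\le t_{k-1}<\tau_k$. Put $t=\max\{\ell,\tau_{k+1}\}$. Then $t\le\tau_k$ and $t\le t_k$.

Choose a bijection $\sigma:J\to[k]$ that fixes every element of $J\cap[k]$. Define disjoint sets
$$S_j=U_j^k\cup G_{\sigma(j)}\quad(j\in J),\qquad S_j=U_j^k\quad(j\notin J).$$
For $j\in J$, the choice of $\sigma$ gives $S_j=C_j\cup G_{\sigma(j)}$. So $w(S_j)\ge\tau_{\sigma(j)}\ge t$. Deleting $G_{\sigma(j)}$ leaves weight at most $\ell\le t$, so $j$ is protected. For $j\notin J$ we have $w(S_j)\ge t_k\ge t$.

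Lemma 1 now gives an EF1 partition in which $k$ bundles have weights at least $\tau_1,\dots,\tau_k$ respectively, and all bundles have weight at least $t\ge\tau_{k+1}$. ∎

We also need a result of Chekuri, Vondrák and Zenklusen [CVZ09, Section 7], stated with $0.6$ in place of $1-1/e-\varepsilon$.

> Given a matroid, a constant number of monotone submodular functions $f_h$, and targets $V_h$, suppose that some independent set $I^*$ has $f_h(I^*)\ge V_h$ for all $h$. Then a randomized polynomial-time algorithm finds, with probability at least $1/2$, an independent set $I$ with $f_h(I)\ge0.6\,V_h$ for all $h$.

**Proof of Theorem 4.** We enumerate all choices of:

- disjoint sets $G_1,\dots,G_n$, each of size at most one;
- targets $V_{ij}$ for $i,j\in[n]$, each equal to $0$ or to $1.1^h\,w(g\mid G_i\cup G_j)$ for a good $g$ and an integer $0\le h\le\log_{1.1}m$.

For fixed $n$ there are polynomially many choices.

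The assignments of goods outside $\bigcup_iG_i$ to disjoint sets $B_1,\dots,B_n$ are the independent sets of a partition matroid on good–bidder pairs. The $n^2$ functions $f_{ij}=w(B_j\mid G_i\cup G_j)$ are monotone and submodular on these pairs. For each choice, run the algorithm of [CVZ09] $\lceil\log_2(1/\delta)\rceil$ times, taking all $B_j$ empty when it fails. After each run, apply Lemma 3 to $C_j=B_j\cup G_j$ and add the resulting partition to the list. The list does not depend on the bids and contains only EF1 partitions.

Let $\mathcal Q$ be optimal, with floor $\nu$. Consider the choice in which $G_j$ is a witness of $Q_j$, and put $R_j=Q_j\setminus G_j$. Thus $w(R_j)\le\nu$.

If $R_j$ is nonempty, then $w(R_j\mid G_i\cup G_j)$ lies between $\max_{g\in R_j}w(g\mid G_i\cup G_j)$ and $m$ times this maximum. So some enumerated targets satisfy
$$V_{ij}\le w(R_j\mid G_i\cup G_j)\le1.1\,V_{ij}\qquad\text{for all }i,j.$$
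The assignment $(R_1,\dots,R_n)$ meets these targets. Since $0.6/1.1>1/2$, with probability at least $1-\delta$ some run returns sets with $w(B_j\mid G_i\cup G_j)\ge\frac12w(R_j\mid G_i\cup G_j)$ for all $i,j$. For that run,
$$\begin{aligned}
w(C_j\cup G_i)&\ge\tfrac12\,w(G_i\cup G_j)+\tfrac12\,w(Q_j\cup G_i)\\
&\ge\tfrac12\big(w(G_i)+\nu\big)\\
&\ge\tfrac12\big(w(G_i)+w(R_i)\big)\ \ge\ \tfrac12\,w(Q_i).
\end{aligned}$$
Hence $\min_jw(C_j\cup G_i)\ge w(Q_i)/2$ for every $i$. The partition from Lemma 3 satisfies $p_i\ge q_i/2$ for all $i$, and Section 4 completes the proof. ∎

## 8 Proof of Theorem 5

Fix an integer $L\ge2$, and put $\eta=1/L$ and $N=L^2n$. Consider the following bid-oblivious algorithm.

> **ALG**
> 1. Place each good, independently and uniformly, in one of the packets $X_1,\dots,X_N$.
> 2. For $k=1,\dots,N$, give $X_k$ to a currently lightest bundle, breaking ties by index. Let $t$ be the final floor.
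> 3. Write each bundle that received a packet as $S\cup X$, where $X$ is its last packet. If $\max_{g\in X}w(S\cup\{g\})\ge t$, replace the bundle by a maximizing set $S\cup\{g\}$.
> 4. Apply Lemma 1 with threshold $t$, and return the resulting partition $\mathcal P$.

Every recipient in Step 2 has weight at most $t$ just before it receives a packet. So the bundles replaced in Step 3 are protected. For bundle $i$, with $S$ and $X$ as in Step 3, we obtain
$$w(P_i)\ge t\qquad\text{and}\qquad w(P_i)\ge w(S\cup\{g\})\quad\text{for all }g\in X.\tag{2}$$

**Lemma 4.** *For fixed $L$, with probability $1-o(1)$ as $n\to\infty$, uniformly over $m$ and submodular $w$, we have $\sum_iw(P_i)\ge(1-1/e-8\eta)\,n\mu$.*

We may assume $\mu>0$ and scale so that $\mu=1$. Let $f=\min\{w,1\}$. Summing over the bundles of a maximin partition gives the inequality familiar from the continuous greedy analysis [Von08]:
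$$\sum_gf(g\mid S)\ge n\,(1-f(S))\qquad\text{for every }S.\tag{3}$$

Step 3 may keep only one good of a packet, so we measure a packet's gain by
$$\Delta_S(X)=\max\Big\{\max_{g\in X}f(g\mid S),\ \min\{\eta,f(X\mid S)\}\Big\},$$
with $\Delta_S(\emptyset)=0$. This quantity is non-decreasing in $X$ and at most $f(X\mid S)$. Let $\xi_S(X)=\Delta_S(X)/(1-f(S))\in[0,1]$, with $\xi_S\equiv1$ if $f(S)=1$.

**Claim 6.** *If $X$ contains each good independently with probability $\theta\ge1/N$, then $\mathbb E\,\xi_S(X)\ge\eta^2(1-\eta)$.*

*Proof.* Put $y=1-f(S)$, which we may assume is positive, and let $u=f(X\mid S)$. We first show that every set $X$ satisfies
$$\sum_g\big[\Delta_S(X\cup\{g\})-\Delta_S(X)\big]\ge n\big(y-2\Delta_S(X)/\eta\big).\tag{4}$$
If $u\ge\eta$, the right side is negative and (4) holds.

If $u<\eta$, then $\Delta_S(X)=u$. Consider a good $g$ with $d=f(g\mid S\cup X)$. Adding it raises $\Delta_S$ by at least $d$ if $u+d\le\eta$, and by at least $\max\{d,\eta\}-u$ otherwise. Both amounts are at least $d(1-u/\eta)$. By (3), the left side of (4) is at least $n(y-u)(1-u/\eta)\ge n(y-2u/\eta)$.

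Let $F(\theta)=\mathbb E\,\Delta_S(X)$. Then
$$F'(\theta)=\sum_g\mathbb E\big[\Delta_S(X\cup\{g\})-\Delta_S(X\setminus\{g\})\big]\ge n\big(y-2F(\theta)/\eta\big),$$
by monotonicity and (4). Since $F(0)=0$ and $1/N=\eta^2/n$,
$$F(\theta)\ge F(1/N)\ge\frac{\eta y}{2}\big(1-e^{-2\eta}\big)\ge\eta^2(1-\eta)\,y. \qquad ∎$$

For the analysis, give each bundle a *core*, initially empty. When a bundle with core $C$ receives $X_k$, put $\xi_k=\xi_C(X_k)$. Call step $k$ *useful* if $\Delta_C(X_k)\ge\eta^3$, and in that case add $X_k$ to $C$. Since $f\le1$, a core consists of at most $L^3$ packets.

**Claim 7.** *With probability $1-o(1)$, we have $\sum_k\xi_k\ge(1-4\eta)n$.*

*Proof.* Fix $k\le N-n$ and $I\subseteq[k-1]$ with $|I|\le L^3$. Condition on the packets indexed by $I$, and let $S$ be their union. The other goods are placed independently and uniformly among the other packets. By Claim 6, each $\xi_S(X_j)$ with $j\ge k$ has mean at least $\eta^2(1-\eta)$.

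These variables are non-decreasing functions of disjoint families of balls-and-bins indicators. They are therefore negatively associated, and Hoeffding's bound applies [DR98]. Thus
$$\frac1{N-k+1}\sum_{j\ge k}\xi_S(X_j)\ge\eta^2(1-2\eta)\tag{5}$$
except with probability $e^{-2\eta^6n}$. There are at most $N(N+1)^{L^3}$ pairs $(k,I)$. So with probability $1-o(1)$, inequality (5) holds for all of them.

Let $\mathcal H_k$ reveal $X_1,\dots,X_{k-1}$ and the unordered multiset $\{X_k,\dots,X_N\}$. This is a filtration, and $\mathcal H_k$ determines the core $C$ of the next recipient. Given $\mathcal H_k$, the packet $X_k$ is uniform in the multiset. So $\mathbb E[\xi_k\mid\mathcal H_k]$ equals the left side of (5) with $S=C$.

By Azuma's inequality, $\sum_{k\le N-n}\big(\xi_k-\mathbb E[\xi_k\mid\mathcal H_k]\big)\ge-\eta^3N$ except with probability $e^{-\eta^6N/2}$. On both good events,
$$\sum_k\xi_k\ge(N-n)\,\eta^2(1-2\eta)-\eta^3N\ge(1-4\eta)\,n. \qquad ∎$$

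**Proof of Lemma 4.** Assume the event of Claim 7. If $t\ge1-1/e$, we are done by (2). Otherwise the recipient's core $C$ satisfies $f(C)\le t<1-1/e$ at every step. A step that is not useful then has $\xi_k\le3\eta^3$. So the useful steps contribute at least $(1-7\eta)n$ to $\sum_k\xi_k$.

To a useful step, attach the interval $[x,x+\Delta]$, where $x=f(C)$ and $\Delta=\Delta_C(X_k)$. Since $x\le t$,
$$\xi_k=\frac{\Delta}{1-x}\le\int_x^{x+\Delta}\frac{du}{1-\min\{u,t\}}.$$
The intervals of bundle $i$ have disjoint interiors, because each useful step raises $f(C)$ by at least $\Delta$. An interval that comes from a packet other than the last ends at or below $t$. By (2), an interval from the last packet ends at or below $w(P_i)+\eta$. Summing over all bundles gives
$$(1-7\eta)\,n\le\sum_i\Big[\ln\frac1{1-t}+\frac{w(P_i)+\eta-t}{1-t}\Big].$$
Rearranging, and using $z\ln z\ge-1/e$,
$$\frac1n\sum_iw(P_i)\ge1+(1-t)\ln(1-t)-8\eta\ge1-\frac1e-8\eta. \qquad ∎$$

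**Proof of Theorem 5.** We may assume $\varepsilon<1/3$. Choose $L\ge8/\varepsilon$, and choose $n_0$ so that Lemma 4 holds with probability at least $1-\varepsilon$ whenever $n\ge n_0$.

For $n\ge n_0$, run ALG and allocate its partition in the order of the bids. Lemma 2 with $\alpha=1-1/e-\varepsilon$ gives the ratio
$$\frac\alpha{1+\alpha}\ge\frac{e-1}{2e-1}-\varepsilon .$$
For $n<n_0$, use Theorem 4 with $\delta=\varepsilon$. ∎

## 9 Conclusion and Future Work

For submodular public values, the factor $1/2$ of [BGJ+19] is the best constant. It is achieved truthfully for each fixed number of bidders, and for any number of bidders given a maximin partition. It cannot be exceeded by a constant with subexponentially many queries, even without incentive constraints and with EF1 relaxed to EF$c$.

Two gaps remain. For unrestricted $n$ with value queries alone, we have only placed the optimal ratio between $\frac{e-1}{2e-1}$ and $1/2$. For fixed $n$, we do not know whether the term $1/\sqrt n$ in Theorem 1 has the right order. Our lower bounds use non-additive functions and imply nothing about the optimal ratio for additive $w$.

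## References

[AHMS23] H. Aziz, X. Huang, N. Mattei, E. Segal-Halevi. Computing welfare-maximizing fair allocations of indivisible goods. *European Journal of Operational Research*, 2023.

[BGJ+19] S. Barman, G. Ghalme, S. Jain, P. Kulkarni, S. Narang. Fair division of indivisible goods among strategic agents. AAMAS 2019. arXiv:1901.09427.

[BLL+22] X. Bu, Z. Li, S. Liu, J. Song, B. Tao. Approximability landscape of welfare maximization within fair allocations. arXiv:2205.14296.

[Boe26] K. Boehmer. Submodular max-min allocation under identical valuations. arXiv:2604.12417.

[CVZ09] C. Chekuri, J. Vondrák, R. Zenklusen. Dependent randomized rounding for matroid polytopes and applications. arXiv:0909.4348.

[DR98] D. Dubhashi, D. Ranjan. Balls and bins: a study in negative dependence. *Random Structures & Algorithms*, 1998.

[FF26] U. Feige, A. Fine. Simultaneous EF1 and approximate MMS allocations for submodular valuations. arXiv:2606.06451.

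[GHIM09] M. Goemans, N. Harvey, S. Iwata, V. Mirrokni. Approximating submodular functions everywhere. SODA 2009.

[GKW10] G. Goel, C. Karande, L. Wang. Single-parameter combinatorial auctions with partially public valuations. SAGT 2010. arXiv:1007.3539.

[Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

[IB13] R. Iyer, J. Bilmes. Submodular optimization with submodular cover and submodular knapsack constraints. NIPS 2013.

[LMMS04] R. Lipton, E. Markakis, E. Mossel, A. Saberi. On approximately fair allocations of indivisible goods. EC 2004.

[Man17] P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. STOC 2017.

[MSV08] V. Mirrokni, M. Schapira, J. Vondrák. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. EC 2008.

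[NR07] N. Nisan, A. Ronen. Computationally feasible VCG mechanisms. *Journal of Artificial Intelligence Research*, 2007.

[SF11] Z. Svitkina, L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 2011.

[Von08] J. Vondrák. Optimal approximation for the submodular welfare problem in the value oracle model. STOC 2008.
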